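# The optimal rate of convergence for analytic convex minimization in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex functions of a fixed number $n$ of variables whose derivatives obey given analytic or Gevrey bounds on a ball containing a minimizer. Neither strong convexity nor a growth condition is assumed. Cutting-plane methods reach relative accuracy $2^{-L}$ in $O(L)$ oracle calls. We construct a deterministic method that needs only $O(\sqrt L\,(\log L)^{C(n)})$ exact evaluations of the function and its gradient. We also prove that every deterministic method needs $\Omega(\sqrt{L/\log L})$ calls, even if the oracle returns the derivatives up to any fixed order. The optimal exponent of $L$ is therefore $1/2$ in every fixed dimension, and tensor oracles do not improve it. Only oracle calls are counted.

## 1. Introduction

We study the problem
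$$f(x)\to\min_{x\in\mathbb R^n}.\tag{1}$$
The function $f$ is convex and differentiable, and has a minimizer $x_*$ with $\|x_*-x^0\|_2\le R$. For given $\Delta>0$ and $A,\chi\ge1$ we assume
$$\|\nabla^rf(x)\|_2\le \Delta\,(A/R)^r(r!)^{\chi},\qquad \|x-x^0\|_2\le4R,\quad r=1,2,\dots\tag{2}$$
The case $\chi=1$ describes analytic functions, and $\chi>1$ gives the Gevrey classes. The Hessian may be singular, and the minimizer need not be unique.

A method must output $x$ with $f(x)-f(x_*)\le\varepsilon$. We put $L=\log(\Delta/\varepsilon)\ge2$, with logarithms to base 2. Complexity is understood as in [Nemirovski, Yudin, 1983]: the oracle is exact, and computation between calls is free. Our aim is to find how the complexity depends on $L$ when $n,A,\chi$ are fixed.

## 2. Formulation of the question

For methods that use derivatives up to order $p$, [Gasnikov et al., 2018] study the estimate
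$$O\left(\min\left\{n\ln\frac{\Delta f}{\varepsilon},\ \min_{0\le r\le p}\Big(\frac{M_rR^{r+1}}{\varepsilon}\Big)^{2/(3r+1)}\right\}\right).\tag{3}$$
Here $M_r$ is the Lipschitz constant of $\nabla^rf$, and $\Delta f$ is the initial residual. In fixed dimension and at high accuracy the first term is the smallest.

That paper notes that finiteness of $M_{p+1},M_{p+2},\dots$ does not by itself improve (3). It obtains a $\log\log(1/\varepsilon)$ dependence under strong convexity, by restarting until Newton's method converges quadratically. This argument gives no uniform bound on the class (2).

**Question.** Can $L$ be replaced by $L^\alpha$ with $\alpha<1$, uniformly on the class (2)? What is the least $\alpha$, and does it depend on $n$ or $p$?

## 3. Scheme of the optimal method

Normalize $x^0=0$ and $R=\Delta=1$. Add $8A(\|x\|_2/2)^{2J}$ to $f$, where $J=\lceil L+\log A\rceil+4$. This changes the minimum by at most $\varepsilon/2$. Divide by $8A$, and keep the notation $f,x_*$ and $f_*=f(x_*)$. Now $\{f-f_*\le1\}$ contains the unit ball, and $\{f-f_*\le4\}$ lies in the ball of radius 3.

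We may assume that $L$ is large. Put $\kappa=C_0\log^2L$, with a large $C_0=C_0(n,A,\chi)$. In Sections 3 and 5, the constants $C,c$ and those implicit in $O,\lesssim,\asymp$ depend only on $n$. "Polylog" means $\kappa^{C}$, and $\Lambda$ stands for any quantity $2^{O(\kappa)}$.

With $M$ a sufficiently large polylog, set
$$g=(f-f_*)^M,\qquad K_t=\{x:g(x)\le2^{-t}\}.$$
We call $t$ *time*. It suffices to find a point of $K_{\bar L}$, where $\bar L\asymp ML$ is a power of two.

Gevrey functions have polynomial approximants of degree $d$ with error $O(\exp(-d^{\beta}))$, for some $\beta(\chi)>0$: multiply by a Gevrey cutoff and truncate the Chebyshev series. Hence there is a polynomial $\tilde g$ of degree $d$ such that
$$|g-\tilde g|\le2^{-10\bar L}\ \text{ on }\{f-f_*\le4\},\qquad \log(d\bar L)\le\sqrt\kappa.\tag{4}$$
The method never computes $\tilde g$.

A *state at time $t$* consists of:

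- a point of $K_t$;
- a sublevel set $S_t$ of $f$, with known threshold, such that $K_t\subset S_t\subset K_{t-1}$;
- a Euclidean norm $\|\cdot\|_t$ whose unit ball is within a constant factor of $K_t-K_t$.

Lemma 1 provides a procedure $\mathrm{Test}(x,t)$ of polylog cost. It either fails or returns a state at time $t$, and it succeeds if $x\in K_t$. States at all earlier times are thus available too. We compute each from the first accepted point that is deep enough, so recomputation gives the same state.

The idea is visible on a line. On most scales $g$ behaves there like $|\tau|^j$, and the degree $j$ decreases as we approach the minimizer. Bisection passes all scales with $j>\sqrt L$ in about $\sqrt L$ steps. After that, $j$ changes at most $\sqrt L$ times. Between two changes, a long central difference $f(y+\tau w)-f(y-\tau w)$ predicts the center with exponential accuracy.

For $n>1$ the lines must be replaced as the level sets change shape, and each new line has its own changes of degree. The main task is to choose lines, without knowing the future level sets, so that the total number of changes stays near $\sqrt L$.

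We say that something is computed *with advice* if it is computed in polylog calls once $O(\log\kappa)$ suitable bits are supplied. The method tries all advice strings and caps the cost of each run.

**Algorithm 1.**

1. Put $t=0$ and run $\mathrm{Test}(0,0)$.
2. While $t<\bar L$:
   - obtain one candidate by polylog steps of the ellipsoid method, started from the current state;
   - obtain one candidate for each advice string by the prediction of Section 5.4;
   - run $\mathrm{Test}(x,\min\{t+2^i,\bar L\})$ for every candidate $x$ and $0\le i\le\log\bar L$, and move to the latest accepted time.
3. Return the point of the last state.

**Theorem 1.** *For the class (2), Algorithm 1 solves (1) with accuracy $\varepsilon$ using at most*
$$C(n,A,\chi)\,\sqrt L\,(\log L)^{C(n)}$$
*evaluations of $f$ and $\nabla f$.*

**Theorem 2.** *Fix $p\ge1$. For all $n,A,\chi\ge1$, every deterministic method that solves (1) on the class (2) with the oracle $(f,\nabla f,\dots,\nabla^pf)$ needs at least $c(p)\sqrt{L/\log L}$ calls in the worst case, once $L$ is large enough.*

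The proof of Theorem 1 has two main ingredients:

1. A convex condition on past level sets selects lines whose degree changes rarely in the future (Lemma 4).
2. Central differences along these lines determine all coordinates of the center (Lemma 5 and Proposition 1).

## 4. Discussion of the results

The answer to the Question is $\alpha=1/2$, up to logarithmic factors, for all fixed $n$ and $p$. Equivalently, the optimal deterministic error after $N$ calls is $\exp(-N^{2+o(1)})$. This is consistent with the remark on (3) in [Gasnikov et al., 2018], because (2) controls the size of the higher derivatives and not only their finiteness.

When the dimension is unrestricted, the lower bounds are powers of $1/\varepsilon$ [Arjevani, Shamir, Shiff, 2019]. The benefit of extra smoothness for an oracle of fixed order then saturates [Dorn, 2026]. The local superlinear rates in [Doikov, Nesterov, 2022] assume uniform convexity.

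The closest ideas come from univariate root finding: Schröder's iteration for multiple roots [Schröder, 1870], and the treatment of clusters of zeros in [Renegar, 1987; Giusti et al., 2005]. Describing a convex set through its orders of contact with lines is familiar from [McNeal, 1992]. Lemma 3 is a finite-time form of the usual construction of an Oseledets splitting from a past flag and a future flag. We use the ellipsoid method for minimization and rounding [Grötschel, Lovász, Schrijver, 1988], the Markov and Bernstein inequalities [Borwein, Erdélyi, 1995], and the two-constants and three-circles theorems [Ransford, 1995].

Algorithm 1 is not meant for practical use, since the exponent $C(n)$ is very large. We leave open whether $\sqrt L$ can be attained with polynomial dependence on $n$, and whether Theorem 2 holds for randomized methods.

## 5. Proof of Theorem 1

### 5.1. Level sets and lines

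**Lemma 1.** *If $x\in K_t$ and $\|h\|_t\le1/\Lambda$, then*
$$x+h\in K_{t-1},\qquad |g(x+h)-g(x)|\le\Lambda2^{-t}\|h\|_t.\tag{5}$$
*The procedure $\mathrm{Test}$ exists.*

*Proof.* For $y\in K_t$, (4) and Chebyshev's growth bound give $x+\sigma(y-x)\in K_{t-1}$ when $|\sigma|\le c/d^2$. Averaging two such points proves the inclusion. Convexity then gives the Lipschitz bound.

For $\mathrm{Test}(x,t)$ let $S=\{f\le f(x)+2\cdot2^{-t/M}\}$. If $x\in K_t$, then (5) gives $-(S-x)\subset\Lambda(S-x)$. By bisection on the exponent of its length, find $v_1$ with $x+v_1/2\in S$ and $x+v_1\notin S$. Let $\nu_1$ be the gradient at $x+v_1$, scaled so that $\nu_1(v_1)=1$. Then $|\nu_1|\le\Lambda$ on $S-x$. Continue inside $\ker\nu_1$. The resulting triangular system gives a parallelepiped that approximates $S$ within a factor $\Lambda$.

Round the part of $S$ inside a large dilate of this parallelepiped. Fail if the budget is exceeded, or if the outer ellipsoid is not interior to the dilate. Otherwise all of $S$ has been rounded, whatever $x$ was. Minimize $f$ over $S$ to relative accuracy $1/(100M)$. Accept if the value found is within $4\cdot2^{-t/M}$ of the threshold of $S$. This determines $f_*$ well enough to define $S_t$. ∎

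We call $h$ *negligible at time $t$* if $\|h\|_t\le2^{-c\kappa^2}$. By (5), such a displacement changes values $g\asymp2^{-t}$ by at most a constant factor.

For a line $(z,w)$ write $\varphi(\tau)=\tilde g(z+\tau w)=\sum_ja_j\tau^j$, and put
$$\|w\|_{z,t}=\inf\{1/\tau:z\pm\tau w\in K_t\},\qquad\psi(t)=\log\|w\|_{z,t},\qquad\Psi(t)=\max_{j\ge1}\frac{t+\log|a_j|}{j}.$$
The function $\Psi=\Psi_{z,w}$ is convex and piecewise linear. We call its corners *kinks*. Where its slopes are $\asymp1/k$, each kink raises the slope by $\gtrsim k^{-2}$.

**Lemma 2.**

(a) *If $z\in K_{t+1}$, then $\psi(t)\le\Psi(t+\kappa)$ and $\Psi(t)=\log\|w\|_t+O(\kappa)$.*

(b) *Let $\ell$ be affine with slope $1/k$, where $1\le k\lesssim d$. Suppose $z\pm2^{-\ell(u)}w\in K_{u-C}$ on the* grid around $t$, *that is, for $u=t+ik$ with $|i|\le C\kappa$. Then $|a_j|\lesssim2^{-t+j\ell(t)}$ for all $j\ge0$.*

(c) *Let $k\ge C\kappa$ and $z\in K_{t+Ck}$. Suppose the slopes of $\Psi$ on $[t-Ck,t+Ck]$ are $\asymp1/k$ and vary by $\delta\le c/(\kappa k)$. Then $|\psi(t)-\Psi(t)|\lesssim\kappa(\delta k+1/k)$.*

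*Proof.* Part (a) follows from the triangle inequality for $\varphi$, Markov's inequality and (5).

Let $m(r)$ and $m_0(r)$ be the logarithms of the maxima of $|\varphi|$ on $|\tau|=2^r$ and on $[-2^r,2^r]$. Consider the annulus $2^{r-1}<|\tau|<2^{r+1}$. Seen from its middle circle, the slit $[(1-1/d)2^r,2^r]$ has harmonic measure at least $\beta=c/\log d$. The two-constants theorem for $\log|\varphi(\tau)|-k\log|\tau|$ gives
$$m(r)\le\beta(m_0(r)+C)+(1-\beta)\max\{m(r+1)-k,\ m(r-1)+k\}.\tag{6}$$

In (b), convexity gives $m_0(-\ell(u_i))\le-u_i+C$ at the grid points $u_i$. By (6), the numbers $e_i=(m(-\ell(u_i))+u_i-C)_+$ satisfy $e_i\le(1-\beta)\max\{e_{i-1},e_{i+1}\}$. Bernstein's inequality gives $e_i\lesssim d$. Iterating yields $e_0\le1$, and Cauchy's estimate proves (b).

For (c), take $r=-\Psi(t)$ and use the dominant degree in place of $k$ in (6). That degree changes by $O(\delta k^2)$ on $[r-1,r+1]$. Hence $m_0(r)\ge-t-O(\kappa(\delta k^2+1))$. Shifting time by this error gives the lower bound on $\psi$. The upper bound is (a). ∎

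### 5.2. Splitting by rates

For a subspace $E$, let $\omega_i^E(t)$ be the maximum, over $i$-dimensional subspaces of $E$, of the least right slope $\Psi'_{x_*,v}(t)$ on the subspace. These numbers lie in $[1/d,1]$, increase with $t$, and decrease with $i$. They are at most $2/M$, because convexity of $f$ gives $K_{t+s}-x_*\supset2^{-s/M}(K_t-x_*)$.

For $I=[t_*,t_*+T]$ put $I^+=[t_*-3T,t_*+9T]$.

**Lemma 3.** *Divide the indices into consecutive classes $B=1,2,\dots$. Suppose that $\omega_i^E\in[\mu_B,\mu_B+\delta_B]$ on $I^+$ for $i$ in class $B$, where $\delta_B\ge\kappa/T$. Suppose also that $\mu_B-\mu_{B+1}\ge C\delta_{B+1}$ and $\delta_B\lesssim\mu_B-\mu_{B+1}$. Then $E=\bigoplus V_B$, and on $[t_*-T,t_*+2T]$:*

- *the slopes of $\Psi_{x_*,v}$ for $v\in V_B$ lie in $[\mu_B-O(\kappa/T),\ \mu_B+O(\delta_B)]$;*
- *the projections onto the spaces $V_B$ have $\|\cdot\|_t$-norm at most $\Lambda$.*

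*The flag $V_1\oplus\dots\oplus V_B$ is computed from the norms at times $t_*-3T$ and $t_*-2T$. It is enough to know these norms within a factor $\Lambda$.*

*Proof.* By Lemma 2(a) and the Courant–Fischer theorem, the logarithm of the $i$-th singular value between times $u<u'$ lies between $\omega_i^E(u)(u'-u)$ and $\omega_i^E(u')(u'-u)$, up to $O(\kappa)$.

Let $U_B$ be spanned by the principal axes of classes $\le B$ for the pair of times $t_*-3T,\ t_*-2T$. By convexity, its vectors have slopes at least $\mu_B-O(\kappa/T)$ from then on. Let $W_B$ be spanned by the axes of classes $\ge B$ for the pair $t_*-2T,\ t_*+9T$. Its vectors have average slope at most $\mu_B+O(\delta_B)$ there. So $V_B=U_B\cap W_B$ satisfies the slope bounds until $t_*+8T$, and its dimension is at least the size of the class.

We bound the projections by induction from the last class. Let $x=v+v'$, with $v\in V_B$ and $v'$ in the later spaces. If $\|v'\|_t\ge2\|v\|_t$, then $\|x\|_t\ge\|v\|_t$. Otherwise put $h=C\kappa/(\mu_B-\mu_{B+1})$. The gap in slopes gives $\|x\|_u\asymp\|v\|_u$ at $u=t+h$ and $u=t+2h$. Convexity of $\Psi_{x_*,x}$ yields
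$$\log\|x\|_t\ge2\log\|x\|_{t+h}-\log\|x\|_{t+2h}-O(\kappa)\ge\log\|v\|_t-O(\kappa).$$
This also shows that the sum is direct. ∎

Subdivide $[0,\bar L]$ dyadically. Stop at an interval $I$ if it has length 1, or if $I^+\subset[0,\bar L]$ and no $\omega_i^{\mathbb R^n}$ more than doubles on $I^+$. There are $O(\kappa^2)$ final intervals. Those of the second kind are *epochs*.

Fix an epoch. By the pigeonhole principle, the numbers $\omega_i^{\mathbb R^n}(t_*)+\kappa/T$ split into *clusters*, with ratios at most $Q$ inside a cluster and at least $Q'$ between clusters. Here $Q'$ may be any prescribed function of $Q$, and $Q$ is bounded in terms of $n$. We take $Q'$ large compared with the constants that depend on $n$ and $Q$, and call this *separation of clusters*.

Lemma 3 gives $\mathbb R^n=\bigoplus V_q$ and a known flag $U_q=V_1\oplus\dots\oplus V_q$. Let $1/k_q$ be a power of two comparable with the numbers in cluster $q$, so that $k_1<k_2<\dots$. The slopes on $V_q$ are $\lesssim1/k_q$. They are $\asymp1/k_q$ if $k_q\le T/\kappa^2$.

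**Proposition 1.** *For each cluster $q$ there are a polylog $Z_q$ and a set $\mathcal B_q$ of at most $\kappa^C\sqrt{\bar L}$ times with the following property. Let $t$ be a time of the epoch with $D=\operatorname{dist}(t,\mathcal B_q)\ge Z_qk_q$. At time $t$ one can compute with advice an affine map $\Pi_q$ such that, whenever $\|y-x_*\|_t\le\Lambda$:*

- *$\Pi_q(y)-y$ lies in $U_q$ and has $\|\cdot\|_t$-norm at most $\Lambda$;*
- *the $V_q$-component of $\Pi_q(y)-x_*$ has $\|\cdot\|_t$-norm at most $2^{-D/(Z_qk_q)}$.*

*For $q=1$ one can also compute a point of $K_{t+D/Z_1}$.*

The sets $\mathcal B_q$ are used only in the analysis, and may depend on the whole run.

*Deduction of Theorem 1.* The ellipsoid candidate always advances the time by at least 1. Inside an epoch it advances the time by $\gtrsim k_1$, since the volume of $K_t$ falls by at most a factor $\Lambda$ during time $k_1$.

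Let $\mathcal B$ consist of all the sets $\mathcal B_1$ and the endpoints of all final intervals. By Proposition 1, each iteration advances by at least $\max\{1,\operatorname{dist}(t,\mathcal B)/\kappa^C\}$. So each gap of $\mathcal B$ is crossed in polylog iterations, and each iteration has polylog cost. ∎

We prove Proposition 1 by descending induction on $q$. Write $V=V_q$ and $k=k_q$.

### 5.3. Choosing the lines

**Blocks.** Let $Z$ be a large polylog. Subdivide the epoch dyadically until an interval $I$, of length $T_0$, either has $T_0\le Zk$ or satisfies the following conditions:

1. $I^+$ lies in the epoch.
2. Every $\omega_i^V$ increases by at most $1/T_0$ on $I^+$.
3. For each $q'>q$ with $T_0\le Zk_{q'}$, the projection of $K_u$ along $U_{q'-1}$ loses at most half of its volume during $I^+$.

The final intervals with $T_0>Zk$ are *blocks*. If a block exists, then $k\gtrsim M$.

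At a given length, condition 1 fails $O(1)$ times. The total increase of the $\omega_i^V$ is $O(1/k)$, so condition 2 fails $O(\min\{\bar L/T_0,T_0/k\})$ times, which is $O(\sqrt{\bar L/k})$. During time $Zk_{q'}$ the log-volume in condition 3 falls by $O(Z)$, so each $q'$ multiplies the count by at most a polylog. Thus there are at most $\kappa^C\sqrt{\bar L/k}$ final intervals.

**Time scales.** Fix a block. Its *rates* are $1/T_0$, the differences $|\omega_i^V-\omega_j^V|$ at its start, and the numbers $1/k_{q'}$ for $q'\ge q$. Rates below $1/T_0$ are replaced by $1/T_0$.

By the pigeonhole principle there is a polylog $X\ge\kappa^2$ such that any two rates have ratio at most $X$ or at least $X^{C_1}$. Here $C_1$ is a large constant. We choose $Z$ and $M$ larger than $X^{2C_1}$ for every possible $X$.

The rates therefore form *groups* $0,\dots,P$, with least elements $1/T_0=\gamma_0<\dots<\gamma_P$. The last group contains $1/k$. Two indices belong to the same *$m$-class* if their difference belongs to a group $\le m$. Apply Lemma 3 to $V$ and the 0-classes. The quotient norms on $U_q/U_{q-1}$ determine its flag modulo $U_{q-1}$. For an $m$-class $B$, let $V_B$ be the corresponding sum of spaces, and let $\omega_B$ be one of its numbers $\omega_i^V$.

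Put $T_m=X/\gamma_m$ for $m\ge1$, and $s_m=T_m/X^5$ for $m\ge0$. Round all these scales to powers of two, so that they fit in the advice. For $m<P$, a *piece of generation $m$* is a dyadic interval $[t_0,t_0+s_m]$ in the block. Its *window* is $[t_0-Xs_m,t_0+Xs_m]$.

Let $z\in K_{t_0+T_m}$, and let $v\in V_B$ for an $m$-class $B$. By convexity and Lemmas 2(a) and 3, the slopes of $\Psi_{z,v}$ near the window are $\omega_B+O(X\gamma_m)$. Lemma 2(c) then shows that
$$2^{-\omega_Bu}\|v\|_{z,u}\ \text{ varies by at most a constant factor on the window.}\tag{7}$$

Call a linear functional $\nu$ *$\alpha$-supporting* for $(z,w)$ at time $u$ if
$$\max_{x\in K_u}\nu(x-z)=1,\qquad\nu(w)\ge(1-\alpha)\|w\|_{z,u}.$$
Such a functional satisfies $|\nu(v)|\le\|v\|_{z,u}$ for all $v$.

**Lemma 4.** *Each piece of generation $m$ has a* frame $(z;w_1,w_2,\dots)$ *of $O(1)$ lines with the following properties.*

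1. *The point $z$ lies in $K_{t_0+2Xs_m}$, and each $w_l$ lies in $V_B$ for some $m$-class $B$.*
2. *At time $t_0$ one can compute with advice a coset of $z$ and of each $w_l$. The coset of $z$ is modulo $U_{q'}$, where $q'$ is the last cluster whose rate lies in a group $>m$. The coset of $w_l\in V_B$ is modulo $U_{q-1}$ and the classes before $B$.*
3. *For some $\alpha\in[X^{10(P-m)}/k,\,1/2]$, the slopes of each $\Psi_{z,w_l}$ vary by at most $X^{12}\alpha/T_m$ on the window.*
4. *For every $v\in V_B$ there is $w_l\in V_B$ such that every $\alpha$-supporting functional for $(z,w_l)$, at any time $u$ of the window, satisfies $\nu(v)\gtrsim\|v\|_{z,u}$.*

*The total number of kinks of all frames of the block, counted on their windows, is at most $\kappa^Ck^2/T_0$.*

*Proof.* We represent the coset of $z$ by its element nearest to the point of the state at $t_0$. We represent the coset of $w$ by its shortest element in $\|\cdot\|_{t_0}$. An error $\theta=(\theta_z;\theta_1,\theta_2,\dots)$ in a frame has size
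$$|\theta|_u=\|\theta_z\|_u+\sum_l\|\theta_l\|_u/\|w_l\|_u.$$
The representatives have error $|\theta|_{t_0}\le\Lambda$. A component whose rate lies in group $m\ge1$ contracts by a factor $\Lambda2^{-c\gamma_mh}$ when we go back by time $h$. Components in the clusters before $q$ contract at least as fast. So errors become negligible at sufficiently early times.

*Generation 0.* By condition 3 on blocks, a net of constant size in the projection of $S_{t_*-3T_0}$ along $U_{q'}$ meets the projection of $K_{t_*+9T_0}$. The advice names such a net point. Let $z\in K_{t_*+9T_0}$ lie over it.

The errors of the representatives are negligible at time $t_0-s_0$. We can therefore round the norm $\|\cdot\|_{z,t_0-s_0}$ on each $V_B$. Let the $w_l$ form a fine net of constant size for its unit sphere. By (7), property 4 holds with $\alpha=1/2$. The slopes vary by $O(X/T_0)$.

*Generation $m\ge1$.* Write $T=T_m$, and start from the frame of the parent piece. Let $\delta$ be the largest variation of its slopes on $[t_0-3T,t_0+3T]$. Put
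$$a=\delta T+X^{10(P-m)}/k,\qquad b=X^8a,$$
with $a$ rounded up to a power of two. By property 3 and the gap between groups, $b\lesssim X^{-2}\alpha_{\rm parent}$.

**Step 1: a convex set.** Using representatives, measure $\psi$ on each parent line at times $t_0-2T$ and $t_0-T$. Let $\ell_l$ be the affine interpolant of these two values. By Lemma 2(c), both $\psi$ and $\Psi$ of this line equal $\ell_l+O(a)$ for $|u-t_0|\le5T/2$.

For each parent line, consider the sum of the earlier $(m-1)$-classes inside its $m$-class. Take a fine net of constant size in the $\|\cdot\|_{z,t_0}$-unit sphere of this sum. Make one copy of the line for each net vector $y_l$. If the sum is zero, keep one copy and put $y_l=0$. Call the resulting frame $F$.

Put $t_1=t_0-s_m$. Let $\Omega$ be the set of frames $(z';w_l')$, in the known cosets of $F$, that satisfy
$$z'\pm2^{-\ell_l(u)-b}w_l'\in S_u\tag{8}$$
for $u=t_0$ and for $u$ in the grid around $t_1$. This set is convex. In the norm $|\cdot|_{t_0}$, it lies between the balls of radii $1/\Lambda$ and $\Lambda$ about $F$. It can therefore be rounded in polylog calls.

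Let $\Theta$ be obtained from $\Omega-F$ by keeping only the components whose rates lie in group $m$. The deleted components are negligible near $t_1$. So $F+\theta$, for $\theta\in\Theta$, satisfies (8) on the grid with $K_{u-C}$ in place of $S_u$.

**Step 2: a small multiple of $\Theta$ remains feasible in the future.** We claim that, for $\theta\in\Theta$, real $|\sigma|\le X^{-5}$ and $t_0-T\le u\le t_0+T/(2X^3)$,
$$z+\sigma\theta_z\pm2^{-\ell_l(u)-2b}(w_l+\sigma\theta_l)\in K_u.\tag{9}$$

Let $a_j(\sigma)$ be the coefficients of $\tilde g$ on the displaced line, and put $\lambda_j(u)=-u+j(\ell_l(u)+b)$. We have $|a_j(\sigma)|\lesssim2^{\lambda_j(u)}$ in three cases:

- $u=t_1$ and $\sigma\in[0,1]$;
- $u=t_1-T$ and $\sigma\in\mathbb C$, $|\sigma|\le1$;
- $u=t_1+T$ and $\sigma\in\mathbb C$, $|\sigma|\le2^{-CX^2}$.

The first case follows from convexity and Lemma 2(b). In the other two, $\sigma\theta$ is negligible near time $u$, even for real $\sigma$ in an interval $d^2$ times longer. Lemma 2(b) bounds $a_j$ on that interval, and Bernstein's inequality passes to the disc.

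If $\lambda_j$ is nondecreasing, the second case gives the same bound at all later times. Otherwise consider the subharmonic function
$$\phi(\sigma)=\frac{\log|a_j(\sigma)|-\lambda_j(t_1)-C}{|\lambda_j'|\,T}.$$
It is at most $1$ on the unit disc, at most $0$ on $[0,1]$, and at most $-1$ for $|\sigma|\le2^{-CX^2}$. Harmonic measure in the slit disc gives $\phi(\sigma)\lesssim|\sigma|^{1/2}$. Apply the three-circles theorem between the radii $2^{-CX^2}$ and $2X^{-5}$. For $|\sigma|\le X^{-5}$ it gives
$$\phi(\sigma)\le CX^{-5/2}-cX^{-2}\le-X^{-3}.$$

Thus $|a_j(\sigma)|\lesssim2^{\lambda_j(u)}$ throughout the claimed range, for all $j\ge0$. Summing over $j$ proves (9), because the extra $b$ absorbs a time shift of $O(\kappa)$. We also obtain $\Psi\le\ell_l+2b$ on the displaced line.

**Step 3: the new frame.** Let $\theta^1$ leave $z$ unchanged and add to $w_l$ the positive multiple of $y_l$ of norm $cb\|w_l\|_{z,t_0}$. By (7) and the triangle inequality, $F+\theta^1\in\Omega$.

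From the rounding of $\Omega$ we construct a net of $X^{O(1)}$ points that meets $F+X^{-7}\theta^1+X^{-20}(\Omega-F)$. The advice names such a point. It gives the required cosets of a frame
$$(z';w_l')=F+\vartheta,\qquad\vartheta=X^{-7}\theta^1+X^{-20}\theta^2,\quad\theta^2\in\Theta.$$
Properties 1 and 2 follow from (9) and the construction.

The displacement $\vartheta$ is negligible near $t_0-2T$ and $t_0-T$. By Lemma 2(a,b), the new function $\Psi$ equals $\ell_l+O(a)$ at both times. Convexity and Step 2 give
$$\ell_l-O(a)\le\Psi_{z',w_l'}\le\ell_l+2b\qquad\text{on }[t_0-T,\ t_0+T/(2X^3)].\tag{10}$$
Hence its slopes vary on the window by
$$\delta'\lesssim X^3b/T\lesssim X^{11}\big(\delta+X^{10P}/(kT)\big).$$
This proves property 3 with $\alpha=a$.

Since $T\ge X^{C_1}k$, the contribution of the second term is much smaller than $k^{-2}$. Nonzero variations of slope are $\gtrsim k^{-2}$. Therefore $\delta'\lesssim X^{11}\delta$, and in particular $\delta'=0$ when $\delta=0$.

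The intervals $[t_0-3T,t_0+3T]$ overlap $O(X^5)$ times. So the variation of slopes, summed over all pieces, grows by a factor $X^{O(1)}$ per generation. It starts at $X^{O(1)}/T_0$. This proves the bound on kinks.

**Step 4: property 4.** Drop the index $l$. Let $\nu$ be $a$-supporting for $(z',w')$ at a time $u$ of the window, and put $h=\max_{K_u}\nu$.

By (9), $h-\nu(z)=1+O(X^{-2})$, and the norms $\|\cdot\|_{z,u}$ and $\|\cdot\|_{z',u}$ agree within a factor 2. By (10) and Lemma 2(c), $\nu(w')\ge2^{\ell(u)-O(a)}$.

Let $\rho=2^{-\ell(u)-2b}$ and $H=h-\nu(z+\rho w)$. Using both signs of $\sigma$ in (9), we get for $\theta\in\Theta$
$$|\nu(\theta_z)|\lesssim X^5,\qquad|\nu(\theta_z+\rho\theta_w)|\le X^5H.\tag{11}$$
Also $h-\nu(z'+\rho w')=1-\rho\nu(w')\lesssim b$. Hence $H\lesssim b+X^{-2}H$, and so $H\lesssim b$. After normalization, $\nu$ is therefore $O(b)$-supporting for the parent line, and property 4 of the parent applies to it.

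Next let $\rho_0=2^{-\ell(u)-Ca}$. Then $z+\rho_0w\in K_u$, while $h-\nu(z'+\rho_0w')\lesssim a$. Thus $\nu(\vartheta_z+\rho_0\vartheta_w)\ge-O(a)$. By (11), the term $X^{-20}\theta^2$ contributes $O(X^{-15}b)$, which is less than $a$. The remaining term is a positive multiple of $y$ of norm $\asymp X^{-7}b=Xa$. Consequently
$$\nu(y)\ge-O(1/X)\,\|y\|_{z,u}.\tag{12}$$

Now write $v=\sum v_i$ according to the $(m-1)$-classes, and measure the components in $\|\cdot\|_{z,t_0}$. For a small constant $\epsilon$, choose $i$ maximizing $\epsilon^{-i}\|v_i\|$. The later components are at most $\epsilon\|v_i\|$, and the earlier ones are at most $\epsilon^{-n}\|v_i\|$.

Take the parent line assigned to $v_i$. Take the copy whose vector $y$ is within $\epsilon^{n+1}$ of the direction of $\sum_{j<i}v_j$. By (7) and (12),
$$\nu(v)\ge\big(c-O(\epsilon)-O(\epsilon^{-n}/X)\big)\|v_i\|_{z,u}\gtrsim\|v\|_{z',u}.\qquad∎$$

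Let $\mathcal B_q$ contain $\mathcal B_{q+1}$ (empty for the last cluster) and the endpoints of all final intervals. For each block, add the smaller of two sets: all kinks counted in Lemma 4, or a grid of step $k$. This adds at most
$$\kappa^C\min\{k^2/T_0,\ T_0/k\}\le\kappa^C\sqrt k$$
points per block. Hence $|\mathcal B_q|\le\kappa^C\sqrt{\bar L}$.

### 5.4. Predicting the center

Let $D=\operatorname{dist}(t,\mathcal B_q)\ge Z_qk$. Then $t$ lies in a block whose kinks were included in $\mathcal B_q$.

The intervals $[X^3/\gamma_{m+1},\,s_m]$, $m<P$, cover all scales between $k$ and $T_0$, apart from gaps of polylog ratio. So we can choose $m$, and a scale $S$ in the $m$-th interval, such that $D/S$ is a polylog exceeding $X^2$ and every $X^2Z_{q'}$ with $q'>q$. Note that $S/k\gtrsim X^3$.

Take the frame of generation $m$ whose piece contains $t$. Its lines have no kinks within time $XS/2$ of $t$. On each of them one term of $\tilde g$ therefore dominates. After a rescaling of $w$,
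$$g(z+\sigma w)\asymp2^{-t}|\sigma|^j\qquad\text{for }\ 2^{-S_1/j}\le|\sigma|\le2^{XS/(4j)},\tag{13}$$
where $j\asymp k$ and $S_1=S$. By (5), relation (13) survives any change of the line that is negligible up to time $t+S_1$.

**Lemma 5.** *Suppose (13) holds with $w\in V$, $j\asymp k$ and $S\lesssim S_1\le cS$. Let $\tau$ be within a factor $\Lambda$ of $2^{S/k}$, and put $\eta=\Lambda2^{-S_1/j}$. Let $\nu$ be the gradient of $f$ at $z+\tau w$, scaled so that $\nu(w)=1$. There is $\zeta>0$ such that, for $e\in V$ with $\|e\|_t\le\Lambda$,*
$$f(z+e+\tau w)-f(z+e-\tau w)=\zeta\,(\nu(e)+O(\eta)).\tag{14}$$
*Moreover,*
$$|\nu(e)|\le\Lambda2^{-(u-t)/j}\|e\|_u\qquad(e\in V,\ t\le u\le t+S_1).\tag{15}$$

*Proof.* Write $2^t\tilde g(z+e+\sigma w)=\sum_iA_i(e)\sigma^i$. Let $u$ be a time whose grid lies in the range of (13). By (5) and Lemma 2(b),
$$|A_i(e)|\lesssim2^{(i-j)(u-t)/j}\qquad\text{if }\|e\|_u\le1/\Lambda.\tag{16}$$

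For $i<j$ use $u=t-C\kappa k$, which gives $|A_i(e)|\le\Lambda^{j-i}$. For $i\ge j$ use $u=t-CS$, where $\|e\|_u\le\tau^{-3}$. This gives $|A_i(e)|\lesssim\tau^{-3(i-j)}$. Markov's inequality along the direction $e$ also gives $|A_j(e)-A_j(0)|\le\tau^{-2}$. Hence
$$2^tg(z+e\pm\tau w)=(\pm\tau)^j\big(A_j(0)\pm A_{j-1}(e)/\tau+O(\Lambda\tau^{-2})\big).$$
By (13), $j$ is even and $A_j(0)\asymp1$.

The two functions
$$G_\pm(e)=\tau\big(2^t\tau^{-j}g(z+e\pm\tau w)-A_j(0)\big)$$
are convex, and their sum is $O(\Lambda/\tau)$. Thus $G_+(e)+G_+(-e)-2G_+(0)=O(\Lambda/\tau)$. So $G_+$ agrees with its tangent plane at $0$ up to this error.

Taking $u=t+S_1-C\kappa k$ in (16) gives $A_{j-1}(0)=O(\eta)$. Taking $e=w$ shows that $\langle\nabla G_+(0),w\rangle\asymp j$. Therefore $A_{j-1}(e)=\zeta_0\nu(e)+O(\eta)$, where $\zeta_0\asymp j$. Taking $M$-th roots yields (14). Inequality (16) with $i=j-1$ yields (15). ∎

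*Proof of Proposition 1.* Start from the representative of $z$ at time $t$. Apply the maps $\Pi_{q'}$ for the clusters $q'>q$ whose rates lie in groups $>m$, beginning with the last. These maps preserve the known coset. They are available because $S\gtrsim X^3k_{q'}$ and $D\ge X^2Z_{q'}S$.

Since $z\in K_{t+XS}$, the components of $z-x_*$ in these clusters are negligible up to time $t+S$. We thus obtain a point $y$ with $\|y-z\|_t\le\Lambda$ such that all components of $y-z$ in clusters after $q$ are negligible up to time $t+S$. Absorb these components into $z$, which preserves (13). Let $e$ be the $V$-component of $y-z$.

Identify $V$, modulo $U_{q-1}$, with the $\|\cdot\|_t$-orthogonal complement of $U_{q-1}$ in $U_q$. The points at which we evaluate (14) then have errors in $U_{q-1}$ of norm at most $\Lambda\tau$ at time $t$. These points lie at levels $u\le t-cS$. By separation of clusters, the errors there are at most $\tau^{-3}$. By (5) they do not affect (14).

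For a line satisfying Lemma 5, evaluate the central difference at $y$ and at its shifts by an orthonormal basis of $V$. Up to a positive factor, this gives an affine function
$$\mathcal A(v)=\nu(e+v)+O\big(\eta(1+\|v\|_t)\big),\qquad v\in V.$$

We process the $m$-classes in order. For the first class, take the horizon $S_B=cS$ as $S_1$ in Lemma 5. Divide the horizon by 4 for each later class. We show inductively that every line of class $B$ can be computed with an error negligible up to time $t+S_B$. For the first class the lines are known exactly.

Suppose this holds for $B$. The gradient $\nu$ on a computed line supports the level set through the point where it is evaluated. By (13), after normalization it is $O(1/k)$-supporting for the corresponding frame line. Property 4 lets the advice select $\dim V_B$ lines whose functionals, scaled as in Lemma 5, satisfy
$$\max_l|\nu_l(v)|\ge\|v\|_t/\Lambda\qquad(v\in V_B).$$

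Put $S'=S_B/2$. Over the selected lines of all processed classes, define
$$|v|=\max_l\,2^{\omega_{B(l)}S'}\,|\mathcal A_l(v)-\mathcal A_l(0)|,$$
where $B(l)$ is the class of line $l$. The slope $1/j$ of that line is $\omega_{B(l)}+O(1/S)$. We claim that
$$|v|\le\Lambda\|v\|_{t+S'}\ \text{ on }V,\qquad|v|\ge\|v\|_{t+S'}/\Lambda\ \text{ on the processed classes}.\tag{17}$$

The weighted errors $2^{\omega_{B(l)}S'}\eta_l$ are at most $2^{-X}$. So the first inequality is (15). For the second, take the component of $v$ that is largest at time $t+S'$, and use the functionals of its class. Apply (15) at time $t$ to the earlier components, and at time $t+S_B$ to the later ones. Their contributions are smaller by a factor $\Lambda2^{-c\gamma_{m+1}S}\le2^{-X}$. This proves (17).

A line $w$ of the next class is known modulo the processed classes. Choose the element $\hat w$ of its coset with $|\hat w|=0$. By (17), this element exists and $\|\hat w-w\|_{t+S'}\le\Lambda\|w\|_{t+S'}$. The difference lies in earlier classes, so its relative size is negligible up to time $t+S'/2$. This completes the induction over classes.

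Finally let $v_0$ be the common zero of all the $\mathcal A_l$. Since $\mathcal A_l(-e)=O(\eta_l)$, (17) gives $\|v_0+e\|_{t+S'}\le\Lambda$. Hence the $V$-component of $y+v_0-x_*$ is at most $2^{-cS/k}$ at time $t$.

If $q=1$, then $y+v_0-z$ is negligible up to time $t+cS$. By (5), $y+v_0\in K_{t+cS-1}$.

To construct $\Pi_q$, repeat the computation from the points $y+\xi b_i$. Here $b_1,\dots,b_n$ is a $\|\cdot\|_t$-orthonormal basis of $\mathbb R^n$, and $\xi=2^{-CS/k_{q+1}-X}$, with $k_{q+1}=\infty$ for the last cluster. The components of these shifts in later clusters are negligible up to time $t+S$. Interpolate the $n+1$ corrections $v_0$ by an affine map.

Interpolation multiplies the error by at most $\Lambda/\xi$. By separation of clusters, and because $S/k\gtrsim X^3$, the error remains below $2^{-cS/(2k)}$. Since $D/S$ is a polylog, Proposition 1 follows. This completes the proof of Theorem 1. ∎

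## 6. Proof of Theorem 2

It is enough to use functions of the first coordinate. Consider a method that makes $N$ calls $x_1,\dots,x_N$, and treat its output as $x_{N+1}$. Constants now depend only on $p$. Put
$$s=2p+2,\quad K=s(N+2),\quad\xi=cK^{-4},\quad\rho_j=\xi^{2j},\quad\delta_j=\xi\rho_j,\quad k_j=K-sj,$$
$$F_j(y)=y^{k_j}\prod_{i=1}^j(y^s+\rho_i^s),\qquad c_j=\prod_{i=1}^j\rho_i^s.$$
For a power series $E=\sum e_iy^i$ write $|E|(r)=\sum|e_i|r^i$.

We construct points $z_j$ and polynomials $f_j(z_j+y)=F_j(y)+E_j(y)$ such that
$$y^{k_j}\mid E_j,\qquad|E_j|(r)\le CjK\xi\,F_j(r)\quad(r\ge0).\tag{18}$$
Call $j$ is answered by $f_j$. All later polynomials will have the same derivatives up to order $p$ at $x_j$.

We have $F_j''\ge2F_j/y^2$ and $|E_j''|\le K^2|E_j|(|y|)/y^2$. So (18) implies that $f_j$ is convex, has minimum $0$ at $z_j$, and satisfies $f_j(z_j+y)\ge|y|^K/2$.

Start with $z_0=0$ and $E_0=0$. Given $x_{j+1}$, choose $z_{j+1}=z_j\pm\delta_{j+1}$ at distance at least $\delta_{j+1}$ from it. Then $|x_i-z_{j+1}|\ge\delta_i/2$ for all $i\le j$. Put $\rho=\rho_{j+1}$, $k=k_{j+1}$, and
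$$Y(y)=f_j(z_{j+1}+y)-f_j(z_j+y),\qquad W(y)=\prod_{i\le j}\Big(1-\frac y{x_i-z_{j+1}}\Big)^{p+1}.$$
Let $T$ be the Taylor polynomial of $Y/W$ of degree less than $k$, and define
$$f_{j+1}(z_{j+1}+y)=f_j(z_{j+1}+y)+W(y)\big(c_{j+1}y^k-T(y)\big).$$
This preserves all earlier answers and keeps the degree at most $K$. Moreover,
$$E_{j+1}=E_j+(Y-WT)+c_{j+1}y^k(W-1)+\big(F_j+c_{j+1}y^k-F_{j+1}\big).$$
Every term is divisible by $y^k$, and $F_j\le F_{j+1}$. It remains to bound the majorants of the last three terms by $CK\xi F_{j+1}$.

The last term has majorant at most $F_j(r)\sum_{i\le j}(\rho/\rho_i)^s\le\xi F_{j+1}(r)$.

For the term containing $W-1$, use $\delta_i=\rho_{i+1}/\xi$ and $(1+2\xi x)^{p+1}\le1+C\xi(1+x^s)$ for $x\ge0$. These give
$$c_{j+1}r^k\,|W-1|(r)\le CK\xi\,c_{j+1}r^k\prod_{i\le j+1}\big(1+(r/\rho_i)^s\big)=CK\xi F_{j+1}(r).\tag{19}$$

Finally consider $Y-WT$. For $r\ge\rho$, the shift by $\delta_{j+1}=\xi\rho$ gives $|Y|(r)\lesssim K\xi F_j(r)$. Since $|1/W|(\rho)\le2$, it follows that $|T|(r)\lesssim K\xi c_{j+1}r^k$ for $r\ge\rho$. Together with (19), this bounds $|Y-WT|(r)$ for $r\ge\rho$. The bound extends to $r<\rho$, because $y^k$ divides $Y-WT$ and $F_{j+1}(r)\asymp c_{j+1}r^k$ there. Thus (18) holds for $j+1$.

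The polynomial $f_{N+1}/(2\cdot7^K)$ is bounded by 1 on the complex disc of radius 5. By Cauchy's estimate it satisfies (2) with $R=\Delta=A=\chi=1$. The error of the method on it is at least
$$\frac{\delta_{N+1}^K}{4\cdot7^K}=2^{-O(N^2\log N)}.$$
Hence accuracy $2^{-L}$ requires $N\gtrsim\sqrt{L/\log L}$. ∎
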